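# A Short Proof of the Taper Theorem, with a Correction at Its Endpoint

Claude

*Autonomous unpublished manuscript*

Multiplying a covariance function by a compactly supported taper makes the kriging equations sparse. The Taper Theorem of Furrer, Genton and Nychka states that, for a mean zero Matérn field observed at locations accumulating at the prediction point, a suitable taper causes no asymptotic loss in mean squared error. In this article we prove the theorem in about a page, using only orthogonal projection, the Cauchy–Schwarz inequality, Plancherel's identity and dominated convergence. The proof covers tapers whose spectral density decays faster than the Matérn density by a power. It also covers tapers with the same rate of decay, provided the ratio of the two densities converges. The original statement allows the same rate without any proviso, and an explicit example shows that it is false in that generality.

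*Keywords:* asymptotic optimality, compactly supported covariance, infill asymptotics, kriging, Plancherel's identity.

## 1 Introduction

Spatial prediction from a large dataset requires solving a large linear system, and tapering is a common way to make that system sparse. Its theoretical support is the Taper Theorem of Furrer *et al.* (2006, Theorem 2.3). The original proof estimates a convolution integral over three annuli and then invokes general theorems of Stein (1993), which carry most of the difficulty.

In this work we prove the theorem directly. The idea is to study only the error of the tapered predictor, and to study it under the tapered model. Its covariance with the field is then a compactly supported function of location, which after standardization is bounded and tends to zero pointwise. Plancherel's identity turns this into the fact that the error lives at high frequencies, where the true and tapered spectra are nearly proportional. One application of the Cauchy–Schwarz inequality gives both conclusions of the theorem.

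### 1.1 Spatial Prediction

Let $Z$ be a mean zero stationary field on $\mathbb{R}^d$ with covariance function $C$, observed without error at $x_1,\dots,x_n$ in a set $\mathcal D$. Kriging at $x^*$ with a working covariance $\tilde C$ gives the predictor

$$\tilde{\boldsymbol c}^{\mathsf T}\tilde{\mathbf C}^{-1}\mathbf Z,\qquad \tilde{\mathbf C}_{jk}=\tilde C(x_j-x_k),\quad \tilde{\boldsymbol c}_j=\tilde C(x_j-x^*),\quad \mathbf Z_j=Z(x_j).$$

We write $\mathrm{MSE}(x^*,\tilde C)$ for its actual mean squared error, which is smallest when $\tilde C=C$. We write

$$\varrho(x^*,\tilde C)=\tilde C(0)-\tilde{\boldsymbol c}^{\mathsf T}\tilde{\mathbf C}^{-1}\tilde{\boldsymbol c}$$

for the error variance that would be reported if $\tilde C$ were true. Both quantities depend on $n$.

### 1.2 Tapering and Misspecified Covariances

Prediction with an incorrect covariance has been studied in depth by Stein (1990, 1993, 1999). The principle that low frequencies contribute negligibly to the kriging error comes from this work (see also Stein, 2011, Section 4), as does the use of increasing sequences of projections. Kirchner and Bolin (2022) characterize uniform asymptotic optimality on compact metric spaces through the equivalence of Cameron–Martin spaces and the compactness of an operator. These results reach well beyond tapering.

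The closest argument to ours is that of Bevilacqua and Araya (2026, Appendix C). For dense sampling of a compact domain, they follow a single kriging residual, show that its normalized spectral energy leaves every bounded set, and average a ratio of spectral densities against that energy. We follow the same plan. Only part of their paper, including the opening of that appendix, was available to us, so the overlap may extend to individual steps.

Our simplification is to make the compact support of the taper do the analytic work. With the tapered residual, the escape to high frequencies reduces to bounded convergence on a bounded set. No cutoff functions, entire functions or compact operators are needed, and the spectrum of the optimal predictor's error is never analyzed.

We also borrow three standard devices. Lemma 2.1 is in the spirit of the bounds of Cleveland (1971) for projection with the wrong inner product. The splitting of the convolution in Proposition 2.3 is familiar from the theory of subexponential densities (*e.g.* Chover *et al.*, 1973). The integration by parts in Appendix B is Caccioppoli's argument from elliptic equations.

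Our statements about the original theorem refer to the November 2005 manuscript of Furrer *et al.* (2006). We have not consulted the journal version or the later erratum (Furrer *et al.*, 2012), and we claim no priority for noticing that the endpoint needs care.

### 1.3 Outline

We address two questions.

**Question A.** Why does tapering preserve asymptotic optimality?

**Question B.** What happens when the taper spectrum decays exactly as fast as the Matérn spectrum?

Section 2 answers Question A, and Section 3 treats Question B. Appendix A contains the whole proof for a bounded domain, the usual setting of infill asymptotics. Appendix B adds one estimate that removes boundedness, and Appendix C verifies the counterexample.

## 2 Asymptotics of the Tapered Predictor

### 2.1 Matérn Covariances and Tapers

From now on $C$ is the Matérn covariance with parameters $\alpha,\nu>0$. The ratios of interest do not depend on the sill, so we take $C(0)=1$. Then

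$$C(x)=\int e^{i\omega^{\mathsf T}x}f(\omega)\,d\omega,\qquad f(\omega)\propto(\alpha^2+\|\omega\|^2)^{-s},\qquad s=\nu+d/2 .$$

A taper is a nonzero continuous covariance function $C_\theta$ that vanishes for $\|x\|\ge\theta$ and has a spectral density $f_\theta$. The tapered covariance $C_{\mathsf{tap}}=CC_\theta$ has spectral density $g=f*f_\theta$. Since $f$ is bounded, continuous and positive and $f_\theta$ is integrable, $g$ is bounded, continuous and positive. We put $r=g/f$.

The three conditions below keep the names given to them by Furrer *et al.* (2006).

**Infill Condition.** *The locations $x_1,x_2,\ldots\in\mathcal D$ are distinct, differ from $x^*$, and have $x^*$ as a limit point.*

This holds in particular if $x^*\in\mathcal D$ and the locations are distinct, differ from $x^*$ and are dense in $\mathcal D$.

**Taper Condition.** *There are $\epsilon\ge0$ and $M<\infty$ such that $0<f_\theta(\omega)\le M(1+\|\omega\|^2)^{-s-\epsilon}$ for all $\omega$.*

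**Tail Condition.** *As $\|\omega\|\to\infty$, $r(\omega)$ tends to a limit $\gamma\in(0,\infty)$.*

### 2.2 The Spectrum of the Kriging Error

By stationarity we may take $x^*=0$. Let $\chi_x(\omega)=e^{i\omega^{\mathsf T}x}$. The prediction error $Z(0)-\sum a_jZ(x_j)$ corresponds to the function $e=1-\sum a_j\chi_{x_j}$. Its variance is $\int|e|^2f$ under the true model and $\int|e|^2g$ under the tapered model.

Let $\mathcal H_n$ be the span of $\chi_{x_1},\dots,\chi_{x_n}$, and let $\Pi_n$ be the orthogonal projection onto it in $L^2(g)$. The error of the tapered predictor corresponds to $e_n=1-\Pi_n1$, so

$$\varrho_n:=\varrho(x^*,C_{\mathsf{tap}})=\int|e_n|^2g,\qquad \mathrm{MSE}(x^*,C_{\mathsf{tap}})=\int|e_n|^2f .$$

Distinct exponentials are linearly independent, so $\varrho_n>0$. Hence

$$P_n(d\omega)=\varrho_n^{-1}|e_n(\omega)|^2g(\omega)\,d\omega$$

is a probability measure. It records how the reported variance is distributed over frequencies, and it controls both mean squared errors.

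**Lemma 2.1.** *For any taper and any distinct locations $x_1,\dots,x_n$ different from $x^*$,*

$$\Big(\int r\,dP_n\Big)^{-1}\le\frac{\mathrm{MSE}(x^*,C)}{\varrho_n}\le\frac{\mathrm{MSE}(x^*,C_{\mathsf{tap}})}{\varrho_n}=\int r^{-1}\,dP_n. \tag{1}$$

The two ends of (1) nearly agree when $P_n$ is concentrated where $r$ is nearly constant. The next lemma shows that $P_n$ moves out to high frequencies.

**Lemma 2.2.** *For any taper, the Infill Condition implies $\int g\,dP_n\to0$. Consequently $P_n(B)\to0$ for every ball $B$.*

### 2.3 The Taper Theorem

It remains to find the limit of $r$. A sum of two independent heavy-tailed vectors is typically large because just one of them is large. This suggests that $f*f_\theta$ behaves at infinity like $C_\theta(0)f+f_\theta$.

**Proposition 2.3.** *Assume the Taper Condition and suppose that $f_\theta/f$ has a limit $\lambda$ at infinity. (If $\epsilon>0$, this is automatic with $\lambda=0$.) Then the Tail Condition holds with $\gamma=C_\theta(0)+\lambda$.*

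**Theorem 2.4.** (Taper Theorem) *Let $C$ be a Matérn covariance and let $\mathcal D\subset\mathbb R^d$ be arbitrary. Assume the Infill and Taper Conditions. If $\epsilon=0$, assume also that $f_\theta/f$ has a limit at infinity or, more generally, that the Tail Condition holds. Then*

$$\lim_{n\to\infty}\frac{\mathrm{MSE}(x^*,C_{\mathsf{tap}})}{\mathrm{MSE}(x^*,C)}=1, \tag{2}$$

$$\lim_{n\to\infty}\frac{\varrho(x^*,C_{\mathsf{tap}})}{\mathrm{MSE}(x^*,C)}=\gamma\in(0,\infty). \tag{3}$$

*Here $\gamma=\lim r$. In particular, $\gamma=C_\theta(0)$ when $\epsilon>0$.*

The proofs are given in Appendix A.

## 3 Tapers at the Critical Rate

Theorem 2.4 includes useful tapers with $\epsilon=0$. For example, let $d=1$ and $\nu=1/2$, and take the spherical taper. Then $\omega^2f(\omega)\to\alpha/\pi$ and $\omega^2f_\theta(\omega)\to3/(2\pi\theta)$ (Furrer *et al.*, 2006, Appendix B), so $\gamma=1+3/(2\alpha\theta)$.

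The original theorem is stated for every $\epsilon\ge0$ with no further assumption. Its proof goes through the Tail Condition, but for $\epsilon=0$ it only bounds $r$ and does not show that $r$ converges. Theorem 2.4 covers every case in which $r$ does converge. The next result shows that the unrestricted statement is false.

**Proposition 3.1.** *Let $d=1$, $\mathcal D=[0,2]$, $x^*=0$ and*

$$C(x)=\exp(-|x|),\qquad C_\theta(x)=\tfrac12(1-|x|)_++\tfrac12(1-|x|)_+^2 .$$

*The Taper Condition holds with $\nu=1/2$ and $\epsilon=0$. There is a sequence of distinct locations, dense in $\mathcal D$ and different from $x^*$, along which neither of the ratios in (2) and (3) converges.*

The cause is the kink of the taper at distance one. It leads the tapered predictor to treat an increment near $1$ as informative about an increment near $0$. This mechanism is known for the triangular covariance (Stein and Handcock, 1989; Stein, 2011, Section 2). Furrer *et al.* (2006) warn informally against such kinks because they can produce zeros in $f_\theta$. The example shows that positivity of $f_\theta$ does not remove the problem.

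A weaker conclusion survives under the Infill and Taper Conditions alone. Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $r$ at infinity. The bound on the integrand in (6) below gives $\gamma_+<\infty$, and Fatou's lemma applied to (6) gives $\gamma_-\ge C_\theta(0)>0$. By Lemmas 2.1 and 2.2, all limit points of the ratio in (2) then lie in $[1,\gamma_+/\gamma_-]$, and all those of the ratio in (3) lie in $[\gamma_-,\gamma_+]$.

## 4 Discussion

On a bounded domain, each hypothesis has a single role. Accumulation of the locations makes the standardized error asymptotically uncorrelated with each value of the field. Compact support of the taper upgrades this pointwise statement to one in $L^2$. The Matérn tail identifies the limit of $r$.

We have not considered rates of convergence, measurement error or an unknown mean. Nor have we decided which tapers with $\epsilon=0$ and nonconvergent $r$ remain asymptotically optimal. This question may be of practical interest in three dimensions, where Furrer *et al.* (2006, Appendix B) report that the rescaled spectra of their polynomial tapers have no limit.

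## Appendix A: Proofs

*Proof.* (Lemma 2.1) The equality in (1) is the definition of $P_n$, and the second inequality is the optimality of kriging with the true covariance. Let $e_n^\circ$ correspond to the error of that optimal predictor. The difference $e_n^\circ-e_n$ lies in $\mathcal H_n$, so it is orthogonal to $e_n$ in $L^2(g)$. By the Cauchy–Schwarz inequality,

$$\varrho_n^2=\Big|\int e_n^\circ\,\overline{e_n}\,g\Big|^2\le\int|e_n^\circ|^2f\cdot\int|e_n|^2\frac{g^2}{f}=\mathrm{MSE}(x^*,C)\,\varrho_n\int r\,dP_n .$$

This is the first inequality. □

*Proof.* (Lemma 2.2) Inner products and norms are those of $L^2(g)$. With $e_n=1-\sum_ja_{nj}\chi_{x_j}$, define

$$u_n(x)=\varrho_n^{-1/2}\langle e_n,\chi_x\rangle=\varrho_n^{-1/2}\Big\{C_{\mathsf{tap}}(x)-\sum_{j=1}^na_{nj}C_{\mathsf{tap}}(x-x_j)\Big\}. \tag{4}$$

This is the Fourier transform of $\varrho_n^{-1/2}e_ng\in L^1\cap L^2$, so Plancherel's identity gives

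$$(2\pi)^d\int g\,dP_n=\int|u_n(x)|^2\,dx. \tag{5}$$

Let $\Pi$ be the projection onto the closure $\mathcal H$ of $\bigcup_n\mathcal H_n$. Since $0$ is a limit point of the locations and $\|1-\chi_x\|^2=2\{C_{\mathsf{tap}}(0)-C_{\mathsf{tap}}(x)\}$, we have $1\in\mathcal H$. Thus $e_n$ lies in $\mathcal H$ and is orthogonal to $\mathcal H_n$. For every $x\in\mathbb R^d$, therefore,

$$|u_n(x)|=\varrho_n^{-1/2}\big|\langle e_n,(\Pi-\Pi_n)\chi_x\rangle\big|\le\|(\Pi-\Pi_n)\chi_x\|\longrightarrow0 .$$

Also $|u_n(x)|\le\|\chi_x\|=C_{\mathsf{tap}}(0)^{1/2}$.

By (4), every $u_n$ vanishes at distances greater than $\theta$ from $\mathcal D\cup\{0\}$. If $\mathcal D$ is bounded, (5) therefore tends to zero by bounded convergence. (For unbounded $\mathcal D$, see Appendix B.) Finally, $P_n(B)\le\int g\,dP_n/\inf_Bg$, and $\inf_B g>0$. □

*Proof.* (Proposition 2.3) By the Taper Condition, $q=f_\theta/f$ is bounded by some constant $A$. For $\omega\ne0$, split $g(\omega)=\int f(\omega-v)f_\theta(v)\,dv$ along the hyperplane $\|v\|=\|\omega-v\|$. Substituting $v\mapsto\omega-v$ in the half containing $\omega$ gives

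$$r(\omega)=\int_{\|v\|<\|\omega-v\|}\frac{f(\omega-v)}{f(\omega)}\big\{f_\theta(v)+q(\omega-v)f(v)\big\}\,dv. \tag{6}$$

On this region $\|\omega\|\le2\|\omega-v\|$, so the fraction is at most $4^s$ and the integrand is at most $2A\,4^sf(v)$. As $\|\omega\|\to\infty$, each fixed $v$ eventually lies in the region, and the integrand tends to $f_\theta(v)+\lambda f(v)$. Dominated convergence gives $r(\omega)\to C_\theta(0)+\lambda$. □

*Proof.* (Theorem 2.4) The Tail Condition holds, by assumption or by Proposition 2.3. Since $r$ is continuous and positive, $r$ and $1/r$ are bounded, and they tend to $\gamma$ and $1/\gamma$ at infinity. By Lemma 2.2, both ends of (1) tend to $1/\gamma$. So do the two ratios between them, which gives (2) and (3). □

## Appendix B: Unbounded Domains

The functions $u_n$ tend to zero boundedly whatever $\mathcal D$ is. To conclude that (5) tends to zero, it is thus enough to bound $\int\|x\|^2|u_n(x)|^2dx$ uniformly in $n$. The part of (5) from $\|x\|>R$ is then $O(R^{-2})$ uniformly in $n$, and bounded convergence applies on $\|x\|\le R$. In this appendix $\|\cdot\|$ is the Euclidean norm.

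The Matérn density satisfies $\|\nabla f\|\le Lf$ with $L=s/\alpha$. Convolving with $f_\theta$ gives $\|\nabla g\|\le Lg$. The Laplacian annihilates the constant term of $e_n$, so $\Delta e_n\in\mathcal H_n$ and $\int\overline{e_n}\,(\Delta e_n)\,g=0$. The vector field $\overline{e_n}\,g\,\nabla e_n$ and its divergence are integrable, so we may integrate by parts:

$$\int\|\nabla e_n\|^2g=-\int\overline{e_n}\,(\nabla e_n)^{\mathsf T}\nabla g\le L\,\varrho_n^{1/2}\Big(\int\|\nabla e_n\|^2g\Big)^{1/2}.$$

Hence $\int\|\nabla e_n\|^2g\le L^2\varrho_n$. Since $\|\nabla(e_ng)\|^2\le2g^2(\|\nabla e_n\|^2+L^2|e_n|^2)$, Plancherel's identity gives

$$\int\|x\|^2|u_n(x)|^2\,dx=\frac{(2\pi)^d}{\varrho_n}\int\|\nabla(e_ng)\|^2\le4(2\pi)^dL^2\sup g .$$

This completes the proof of Lemma 2.2 for arbitrary $\mathcal D$. □

## Appendix C: A Taper with a Kink

*Proof.* (Proposition 3.1) Direct integration gives

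$$f_\theta(\omega)=\frac{1-\cos\omega}{2\pi\omega^2}+\frac{\omega-\sin\omega}{\pi\omega^3}.$$

Extended continuously to $\omega=0$, this function is strictly positive and bounded by a multiple of $(1+\omega^2)^{-1}$. So the Taper Condition holds with $\epsilon=0$.

Fix a finite set $S\subset(0,2]$ containing $1$, and let $h\downarrow0$. Put

$$U=Z(0)-Z(h),\qquad W=Z(1+h)-Z(1),\qquad b=\tfrac12\exp(-1).$$

Under either covariance, $\operatorname{Cov}(U,W)$ is the second difference of that covariance at $1$ with step $h$. Up to $O(h^2)$, the covariance matrix of $(U,W)$ is therefore

$$h\begin{pmatrix}2&0\\0&2\end{pmatrix}\ \text{ under }C,\qquad h\begin{pmatrix}5&b\\b&5\end{pmatrix}\ \text{ under }C_{\mathsf{tap}}. \tag{7}$$

Both covariances are Lipschitz, so $U$ and $W$ have covariances $O(h)$ with the observations on $S\cup\{h\}$. The covariance matrix of these observations tends to the nonsingular matrix for $S\cup\{0\}$. Under either model, the regression coefficients of $U$ and $W$ on these observations are thus $O(h)$. The residuals $U'$ and $W'$ consequently satisfy (7) up to $o(h)$, whichever model is used for the regression.

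With observations on $S\cup\{h\}$, the kriging error is $U'$. By (7), the ratios in (2) and (3) tend, as $h\downarrow0$, to

$$1\qquad\text{and}\qquad 5/2. \tag{8}$$

With observations on $S\cup\{h,1+h\}$, the kriging error is $U'-\beta W'$, where $\beta=\operatorname{Cov}(U',W')/\operatorname{Var}(W')$ is computed in the working model. Here $\beta\to0$ under $C$ and $\beta\to b/5$ under $C_{\mathsf{tap}}$. Hence

$$\mathrm{MSE}(x^*,C)\sim2h,\qquad \mathrm{MSE}(x^*,C_{\mathsf{tap}})\sim2h(1+b^2/25),\qquad \varrho(x^*,C_{\mathsf{tap}})\sim h(5-b^2/5),$$

and the two ratios tend to

$$1+b^2/25\qquad\text{and}\qquad 5/2-b^2/10. \tag{9}$$

Now enumerate the rationals in $(0,2]$ and start with $x_1=1$. In round $k$, append the first unused rational and let $S$ be the set of locations chosen so far. Choose $h\in(0,1)$ so small that $h,1+h\notin S$ and the four ratios are within $1/k$ of their limits in (8) and (9). Append $h$ and then $1+h$. The resulting sequence is dense in $\mathcal D$, and each of the ratios in (2) and (3) has two distinct limit points along it. □

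## References

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

Chover, J., Ney, P., and Wainger, S. (1973). Functions of probability measures. *Journal d'Analyse Mathématique*, **26**, 255–302.

Cleveland, W. S. (1971). Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series. *The Annals of Mathematical Statistics*, **42**, 616–624.

Furrer, R., Genton, M. G., and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502–523. Cited from the manuscript of November 2005.

Furrer, R., Genton, M. G., and Nychka, D. (2012). Erratum and addendum to "Covariance tapering for interpolation of large spatial datasets". *Journal of Computational and Graphical Statistics*, **21**, 823–824.

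Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *The Annals of Statistics*, **50**, 1038–1065.

Stein, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *The Annals of Statistics*, **18**, 850–872.

Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399–404.

Stein, M. L. (1999). Predicting random fields with increasing dense observations. *The Annals of Applied Probability*, **9**, 242–273.

Stein, M. L. (2011). When does the screening effect hold? *The Annals of Statistics*, **39**, 2795–2819.

Stein, M. L. and Handcock, M. S. (1989). Some asymptotic properties of kriging when the covariance function is misspecified. *Mathematical Geology*, **21**, 171–190.
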